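# A Short Analysis of Semi-Supervised Max-Sum Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Voevodski (CIKM 2020) proved that a sampling algorithm with $O(\epsilon^{-3}\log\frac{k}{\epsilon\delta})$ cluster-assignment queries comes within $\frac34\epsilon n^2$ of the max-sum optimum with probability at least $1-\delta$. We give a simpler proof for the same algorithm and parameters. An identity for pairs of points bounds the loss by the average regret of the algorithm's decisions, and one exponential moment controls this average. The proof also improves the error to $\frac5{16}\epsilon n^2$ and carries over to noisy queries and the min-sum objective. It further suggests a variant of the algorithm that needs only $O(\epsilon^{-2}\log\frac k\delta)$ queries.

## KEYWORDS

max-sum clustering, cluster-assignment queries, random sampling, additive approximation

## 1 INTRODUCTION

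Many clustering objectives are hard to optimize from the data alone, but become easy to approximate once an expert labels a few points. Max-sum clustering, which includes modularity maximization, is an example. Here each pair of points placed together earns its similarity minus a baseline given by a null hypothesis.

Voevodski [8] gave a simple algorithm for this setting. It processes the points in blocks, labels a random sample for each block, and sends each point of the block to the cluster that looks best on the sample. His analysis shows that in every block, most points have accurate estimates of their similarity to every cluster.

The objective value, however, depends only on how much the decisions cost on average. We bound this average directly, and most of the analysis then becomes unnecessary.

### 1.1 Our Results

Suppose that there are $n$ points, $k$ clusters, $m$ blocks, and $t$ samples per block. We show that with probability at least $1-\delta$ the algorithm loses at most

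$$\left(\frac1{2m}+\sqrt{\frac{2\ln(k/\delta)}{t}}\right)n^2 .$$

Substituting the parameters of [8] gives its main theorem, Theorem 3.1 there, with the same query complexity and running time.

The whole proof is in Section 3.2. It uses the inequalities of Hoeffding, Jensen and Markov once each. It needs no accuracy threshold, no division into good and bad points, and no lemma counting the bad points. It also needs no union bound over the blocks or over the two similarity functions, and no sequence of intermediate clusterings. Sections 3.3–3.5 contain extensions, on which the main proof does not depend.

### 1.2 Related Work

The simplest earlier proof that we know is the one in [8]. It follows the analysis of Goldreich, Goldwasser and Ron [4] for maximum cut, which Giotis and Guruswami [3] adapted to correlation clustering. These proofs combine a hybrid argument with a count of badly estimated points. Our identity (1) is their hybrid argument written out for a single pair. The main simplification is the removal of the counting argument.

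Mathieu and Schudy [6] showed that a greedy algorithm for dense maximum cut needs a seed of only $O(\epsilon^{-2})$ vertices. They process the vertices in random order and analyze a fictitious cut with martingales. Yaroslavtsev [9] sped this up by sampling from the vertices already placed, an idea that we borrow in Section 3.5. Bender and Krauthgamer [1] recently showed that $O(\epsilon^{-2})$ sampled vertices suffice to estimate the maximum cut value. Their problem has no oracle, and their proof uses a minimax theorem, symmetrization and contraction.

Our probabilistic tools are standard. Bounding the probability of a choice by comparing it with one reference choice is familiar from best-arm identification; see Bubeck, Munos and Stoltz [2, Proposition 1]. Using convexity to bound an exponential moment of an average of dependent variables goes back at least to Hoeffding [5, Section 5]. Our contribution is to combine these tools in the analysis of the clustering algorithm.

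## 2 PRELIMINARIES

Let $X$ be a set of $n\ge2$ points. Each unordered pair of distinct points has a similarity $f(x,y)\in[0,1]$ and a null similarity $g(x,y)\in[0,1]$. We only use their difference $w=f-g$, which is symmetric and takes values in $[-1,1]$.

We write a clustering as a labeling $c:X\to\{1,\dots,k\}$, and write $[P]$ for the indicator of a statement $P$. The max-sum objective is

$$\Phi(c)=\sum_{\{x,y\}}w(x,y)\,[c(x)=c(y)].$$

### 2.1 Notation and Definitions

Fix an optimal clustering $c^*$ with $k\le n$ clusters, and let $OPT=\Phi(c^*)$. The *cluster assignment oracle* answers a query $x$ with $c^*(x)$. For a multiset $D$ of points, let $w(x,D)=\sum_{y\in D}w(x,y)$, which is $0$ when $D$ is empty. A query, a random draw and an evaluation of $w$ each take unit time.

We take $0<\delta<1$ and $0<\epsilon\le1$. Larger $\epsilon$ is of no interest, since any two objective values differ by at most $n^2/2$.

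**Proposition 2.1 (Hoeffding [5]).** *Let $\bar Z$ be the average of $t$ independent random variables with values in $[-1,1]$ and common mean $\mu$.*

*(a) If $\mu\ge0$, then $\Pr[\bar Z\le0]\le e^{-t\mu^2/2}$.*

*(b) For every $\lambda\ge0$, we have $\mathbf E\,e^{\lambda(\mu-\bar Z)}\le e^{\lambda^2/(2t)}$.*

Part (b) is used only in Section 3.5.

## 3 ALGORITHM

### 3.1 General Idea

When the algorithm labels a point, each of the $k$ labels has a *regret*, which measures how much worse it is than the oracle's label. A label of regret $r$ is chosen with probability at most $e^{-tr^2/2}$. So if we charge $e^{tr^2/2}$ for choosing it, each label contributes at most $1$ to the expected charge. By convexity, the resulting bound of $k$ also holds for the average regret of all the points, however their decisions depend on one another.

### 3.2 Description and Performance Analysis

Algorithm 1 is the algorithm of [8] with its sampling subroutine written inline. As in the analysis there, sample points are drawn independently and counted with multiplicity. Ties may be broken in any way.

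**Algorithm 1** Supervised-Max-Sum, with $m$ blocks and sample size $t$

```
Split X into blocks X_1, ..., X_m whose sizes differ by at most one
for i = 1 to m (skipping empty blocks) do
    Draw s_1, ..., s_t independently and uniformly from X \ X_i
    Label each s_l by c(s_l) if already assigned, otherwise by a query
    Let D_j be the multiset of sample points labeled j
    for x in X_i do
        Set c(x) to a label j that maximizes w(x, D_j)
Output c
```

**Theorem 3.1.** *Let $m\ge2$ and $t\ge1$ be integers. Algorithm 1 makes at most $mt$ queries and runs in time $O(n(m+t))$. With probability at least $1-\delta$, its output satisfies*

$$\Phi(c^*)-\Phi(c)\le\left(\frac1{2m}+\sqrt{\frac{2\ln(k/\delta)}{t}}\right)n^2 .$$

**Corollary 3.2 (Theorem 3.1 of [8]).** *Use the parameters of [8], namely $m=\lceil2/\epsilon\rceil$ and $t=\lceil\frac{32^2}{2\epsilon^2}\ln\frac{64mk}{\epsilon\delta}\rceil$. Then Algorithm 1 makes $O(\epsilon^{-3}\log\frac k{\epsilon\delta})$ queries, runs in time $O(n\epsilon^{-2}\log\frac k{\epsilon\delta})$, and achieves $\Phi(c)\ge OPT-\frac34\epsilon n^2$ with probability at least $1-\delta$.*

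*Proof.* Since $t\ge512\epsilon^{-2}\ln(k/\delta)$, the loss in Theorem 3.1 is at most $(\frac\epsilon4+\frac\epsilon{16})n^2=\frac5{16}\epsilon n^2$. The query and time bounds follow by substitution. □

The corollary also holds if $\Phi$ is summed over ordered pairs, because $2\cdot\frac5{16}<\frac34$.

*Proof of Theorem 3.1.* For $y\notin X_i$, let $a_i(y)$ be the label that $y$ receives if it is sampled in round $i$. This is $c(y)$ if $y$ lies in an earlier block, and $c^*(y)$ if it lies in a later block. For $x\in X_i$ and a label $j$, define

$$z_{x,j}(y)=w(x,y)\big([a_i(y)=c^*(x)]-[a_i(y)=j]\big)\in[-1,1].$$

Let $\mu_{x,j}$ be the average of $z_{x,j}$ over $X\setminus X_i$. Define the *regret* $r_{x,j}=\max(\mu_{x,j},0)$, and let $R=\frac1n\sum_x r_{x,c(x)}$ be the average regret of the chosen labels.

*Step 1: the loss in terms of $R$.* If $x$ lies in an earlier block than $y$, then

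$$\begin{aligned}
z_{x,c(x)}(y)&=w(x,y)\big([c^*(x)=c^*(y)]-[c(x)=c^*(y)]\big),\\
z_{y,c(y)}(x)&=w(x,y)\big([c(x)=c^*(y)]-[c(x)=c(y)]\big).
\end{aligned}$$

Adding these gives exactly the contribution of the pair to $\Phi(c^*)-\Phi(c)$:

$$z_{x,c(x)}(y)+z_{y,c(y)}(x)=w(x,y)\big([c^*(x)=c^*(y)]-[c(x)=c(y)]\big).\tag{1}$$

Each point shares its block with fewer than $n/m$ others. Hence at most $n^2/(2m)$ pairs lie within blocks, and each contributes at most $1$. Summing over all pairs,

$$\Phi(c^*)-\Phi(c)\le\frac{n^2}{2m}+\sum_{i}\sum_{x\in X_i}|X\setminus X_i|\,\mu_{x,c(x)}\le\Big(\frac1{2m}+R\Big)n^2.\tag{2}$$

*Step 2: one decision.* Fix $x\in X_i$ and condition on the rounds before $i$. This fixes $z_{x,j}$ and $r_{x,j}$ for every $j$, while $s_1,\dots,s_t$ remain independent and uniform. The algorithm can give $x$ the label $j$ only if

$$\sum_{l=1}^t z_{x,j}(s_l)=w(x,D_{c^*(x)})-w(x,D_j)\le0.$$

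This event has probability at most $e^{-tr_{x,j}^2/2}$, by Proposition 2.1(a) if $r_{x,j}>0$ and trivially otherwise. Therefore

$$\mathbf E\,e^{tr_{x,c(x)}^2/2}=\sum_{j=1}^k\Pr[c(x)=j]\;e^{tr_{x,j}^2/2}\le k.$$

This holds for every outcome of the earlier rounds, so it also holds unconditionally.

*Step 3: averaging.* The function $u\mapsto e^{tu^2/2}$ is convex, so

$$\mathbf E\,e^{tR^2/2}\le\frac1n\sum_x\mathbf E\,e^{tr_{x,c(x)}^2/2}\le k.$$

By Markov's inequality, with probability at least $1-\delta$ we have $e^{tR^2/2}\le k/\delta$, that is, $R\le\sqrt{2\ln(k/\delta)/t}$. Together with (2), this is the claimed bound.

*Queries and time.* Each of the at most $\min(m,n)$ rounds makes at most $t$ queries. It takes time $O(k+t)$ to form the $D_j$ and to list the nonempty ones, together with one empty one if there is any. All empty $D_j$ have score $0$, so each point is then labeled in time $O(t)$. Since $k\le n$, the total time is $O(n(m+t))$. □

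### 3.3 Noisy Cluster Assignment Oracle

Suppose that each call to the oracle independently fails with probability $\alpha$, and then returns an arbitrary wrong label. Theorem 3.7 of [8] allows an additional expected loss of $4\alpha n^2$ for noise. We obtain a bound on the loss itself.

**Theorem 3.3.** *With this oracle, Theorem 3.1 holds with $2\alpha n^2$ added to the loss.*

*Proof.* Keep $z_{x,j}$ and $\mu_{x,j}$ as defined from $c$ and $c^*$, and set $r_{x,j}=\max(\mu_{x,j}-2\alpha,0)$. Then (2) holds with $R+2\alpha$ in place of $R$.

In Step 2, let $Z_l=-1$ if the $l$-th draw leads to a failed call, and let $Z_l=z_{x,j}(s_l)$ otherwise. These variables are independent, lie in $[-1,1]$, and have a common mean of at least $\mu_{x,j}-2\alpha$. Their sum is at most $w(x,D_{c^*(x)})-w(x,D_j)$. So again $\Pr[c(x)=j]\le e^{-tr_{x,j}^2/2}$, and the rest of the proof applies as written. □

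### 3.4 User Queries and the Min-Sum Objective

We never used the optimality of $c^*$. Theorems 3.1 and 3.3 therefore hold relative to any fixed clustering that answers the queries, which gives Theorem 3.8 of [8].

We also used nothing about $w$ beyond symmetry and $|w|\le1$. For a distance function $d$ with values in $[0,1]$, taking $w=-d$ turns Algorithm 1 into the min-sum algorithm of [8]. Applying Theorem 3.1 with failure probability $\delta/2$ and the parameters of Corollary 3.2 gives Theorem 3.9 of [8], with error $\frac5{16}\epsilon n^2$ in place of $\frac58\epsilon n^2$.

### 3.5 Querying a Single Sample

Step 3 needs no independence between decisions, so one queried sample can serve every point. This lets us use blocks of size one.

Number the points $1,\dots,n$. Draw $s_1,\dots,s_t$ independently and uniformly from $X$, and query them. Then, for $x=1,\dots,n$:

1. Draw fresh points $u_1,\dots,u_t$ independently and uniformly from $X$.
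2. Let $D_j$ consist of the $s_l>x$ with $c^*(s_l)=j$ and the $u_l<x$ with $c(u_l)=j$.
3. Set $c(x)$ to a label $j$ that maximizes $w(x,D_j)$.

**Theorem 3.4.** *With $t=\lceil8\epsilon^{-2}\ln(k/\delta)\rceil$, this algorithm makes $t$ queries, runs in time $O(nt)$, and achieves $\Phi(c)\ge OPT-\frac34\epsilon n^2$ with probability at least $1-\delta$.*

*Proof.* Define $z_{x,j}$ as before, with singleton blocks. Put $z_{x,j}(x)=0$, and now let $\mu_{x,j}$ be its average over all of $X$. By (1), the loss equals $n^2M$, where $M=\frac1n\sum_x\mu_{x,c(x)}$. Let

$$\hat\mu_{x,j}=\frac{w(x,D_{c^*(x)})-w(x,D_j)}t=\frac1t\sum_l z_{x,j}(s_l)[s_l>x]+\frac1t\sum_l z_{x,j}(u_l)[u_l<x].$$

Apply Proposition 2.1(b) to the second average, conditioning on everything that happens before $x$ is processed. Then apply it to the first average, which is valid because $z_{x,j}(y)$ is not random for $y>x$. For $\lambda>0$ this gives $\mathbf E\,e^{\lambda(\mu_{x,j}-\hat\mu_{x,j})}\le e^{\lambda^2/t}$. Since $\hat\mu_{x,c(x)}\le0$, convexity yields

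$$\mathbf E\,e^{\lambda M}\le\frac1n\sum_x\mathbf E\,e^{\lambda\mu_{x,c(x)}}\le\frac1n\sum_x\sum_j\mathbf E\,e^{\lambda(\mu_{x,j}-\hat\mu_{x,j})}\le ke^{\lambda^2/t}.$$

Take $\lambda=\sqrt{t\ln(k/\delta)}$. By Markov's inequality, with probability at least $1-\delta$,

$$M\le2\sqrt{\ln(k/\delta)/t}\le\epsilon/\sqrt2<\tfrac34\epsilon.$$

For the running time, keep the scores in one array of length $k$, and after each point reset only the entries that were used. If some $D_j$ is empty, then one such $j$ is among the first $2t+1$ labels. Each point therefore takes time $O(t)$. □

## 4 DISCUSSION

The guarantee for semi-supervised max-sum clustering follows from two facts. Apart from pairs within blocks, the loss splits exactly among the individual decisions. And a decision of regret $r$ is made with probability at most $e^{-tr^2/2}$.

As in [8], the error is additive, so it yields a constant-factor approximation when $OPT=\Omega(n^2)$. The argument does not address sparse instances with a much smaller optimum. A natural question is whether non-uniform sampling allows an equally short analysis for them.

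## REFERENCES

[1] Itamar Bender and Robert Krauthgamer. 2026. Optimal Sample Complexity for Max-Cut. arXiv:2611.03205.

[2] Sébastien Bubeck, Rémi Munos, and Gilles Stoltz. 2008. Pure Exploration for Multi-Armed Bandit Problems. arXiv:0802.2655.

[3] Ioannis Giotis and Venkatesan Guruswami. 2006. Correlation Clustering with a Fixed Number of Clusters. In *SODA*. 1167–1176.

[4] Oded Goldreich, Shafi Goldwasser, and Dana Ron. 1998. Property Testing and its Connection to Learning and Approximation. *J. ACM* 45, 4, 653–750.

[5] Wassily Hoeffding. 1963. Probability Inequalities for Sums of Bounded Random Variables. *J. Amer. Statist. Assoc.* 58, 301, 13–30.

[6] Claire Mathieu and Warren Schudy. 2008. Yet Another Algorithm for Dense Max Cut: Go Greedy. In *SODA*.

[7] Mark E. J. Newman and Michelle Girvan. 2004. Finding and Evaluating Community Structure in Networks. *Physical Review E* 69, 026113. (Source of the modularity objective.)

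[8] Konstantin Voevodski. 2020. Semi-Supervised Max-Sum Clustering. In *CIKM*. 1495–1504.

[9] Grigory Yaroslavtsev. 2014. Going for Speed: Sublinear Algorithms for Dense r-CSPs. arXiv:1407.7887.
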